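# Stochastic Consensus Seeking With Noisy Links and Unbounded Exogenous Delays: The Critical Growth Rate Under Worst-Case Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study stochastic approximation consensus on a digraph with a spanning tree when measurements are noisy, links fail at random and delays are unbounded. Failures and delays are exogenous: given them, the noise is centered and independent in time. The noise has bounded second moments, and each link has a fixed positive mean availability. Delays are measured on the clock $s_t$, the sum of the first $t$ step sizes. For a digraph with at least two roots we introduce an invariant $\kappa$. If each root has mean incoming weight at most $\beta$ and $c\beta\kappa<1$, then delays up to $c\ln s_t$ preserve mean square and almost sure consensus under the usual step size conditions. If $c\beta\kappa>1$, some such weights and deterministic delays destroy convergence. For a class of graphs that includes directed cycles and connected undirected bipartite graphs, with equal mean incoming weights, we obtain a necessary and sufficient integral test on the delay bound.**

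***Index Terms*—Consensus, digraphs, link failures, measurement noise, stochastic approximation, unbounded delays.**

## I. Introduction

Agents that average noisy measurements of each other's states must attenuate the noise in order to converge. Huang and Manton [1] showed that a decreasing step size achieves this on every digraph with a spanning tree. Their Theorem 11 gives mean square and almost sure consensus under independent link failures, provided that each received measurement refers to the sender's current state. This note determines how old the measurements may be.

Later work treats Markovian and arbitrary switching [2] and dependent random graphs [3]. Huang [4] reduced mean square consensus to ergodicity of the noise-free dynamics, and thereby handled switching digraphs with bounded delays. Constant delays in continuous time are studied in [5]. For general stochastic approximation, the unbounded delays in [6] are such that the step sizes accumulated over one delay tend to zero. The results of [7] only need old information to be discarded eventually, but they require a unique fixed point.

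Without noise, consensus is robust to bounded delays [8], [9]. Unbounded delays can make agents exchange their values forever [10, Ch. 7], while logarithmic growth of intercommunication intervals with a small enough constant is harmless [11]. To our knowledge, these and other earlier works do not give the critical growth rate of the delays for a prescribed digraph.

Compared with [1] and [4]–[6], the contributions are as follows. First, we extend [1, Theorem 11], with unchanged step size conditions, to delays over which the accumulated step size tends to infinity. For instance, with step size $1/(t+1)$ the measurement used at time $t$ may date from time $t/(\ln t)^c$, for $c$ below a critical constant. Second, for every digraph with at least two roots we identify the best constant that is valid for all weights with a given bound on the mean incoming weight. Third, for a class of periodic digraphs with equal mean incoming weights we give an exact test that is valid for each individual choice of weights.

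The analysis follows nearly maximal and nearly minimal states backward in time. If both kinds survive, they must travel around the digraph as a wave, and the graph limits the separation between them. Noise is handled by a maximal inequality that does not depend on the delays. Our setting is narrower than earlier ones in two respects. The mean link availabilities are constant, unlike in [4]. Also, for martingale difference noise our almost sure statement needs a logarithmic strengthening of the step size condition, which the delay-free result [1, Theorem 8] does not.

Section II describes the model and the invariant. Section III contains the auxiliary lemmas, and Section IV proves convergence. Section V proves optimality, Section VI gives examples, and Section VII concludes.

## II. The Delayed Consensus Problem and Graph Preliminaries

Let $G=(\mathcal N,\mathcal E)$ be a digraph on $n$ nodes without self-loops, and let $\mathcal N_i=\{k:(k,i)\in\mathcal E\}$. A *root* is a node from which all nodes can be reached. Denote the set of roots by $R$.

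(**A1**) $G$ contains a spanning tree, that is, $R\ne\emptyset$. □

The subgraph $G_R$ induced by $R$ is strongly connected, and $\mathcal N_i\subset R$ for $i\in R$.

### A. Measurement Model

Agent $i$ has state $x_t^i\in\mathbb R$. The initial data are the vectors $x_{-1}$ and $x_0$. Let $\chi_t^{ik}\in\{0,1\}$ indicate whether the link $(k,i)$ works at time $t$. If it does, agent $i$ receives
$$x^k_{\tau_t^{ik}}+w_t^{ik},\qquad \tau_t^{ik}\in\{-1,0,\dots,t\}.$$
Each reception has its own noise, even if the same old state is received repeatedly. Let $\mathbf w_t$ list the noises at time $t$, and let $\mathcal G$ be the $\sigma$-algebra generated by all $\chi_t^{ik}$ and $\tau_t^{ik}$.

(**A2**) The initial data are square integrable and $\sup_tE|\mathbf w_t|^2<\infty$. Given $\mathcal G$, the vectors $\mathbf w_t$ are independent and have mean zero. □

Thus delays may depend on the entire link process, but they may not react to the noise. We also use a weaker condition.

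(**A2**$'$) The moment bounds in (**A2**) hold, and $E[\mathbf w_t\mathbf w_u^T|\mathcal G]=0$ for $t\neq u$. □

### B. Stochastic Approximation Algorithm

With weights $b_{ik}>0$ for $k\in\mathcal N_i$, the update is
$$x_{t+1}^i=x_t^i+a_t\sum_{k\in\mathcal N_i}b_{ik}\chi_t^{ik}\big(x^k_{\tau_t^{ik}}+w_t^{ik}-x_t^i\big),\qquad t\ge0.\tag{1}$$

(**A3**) The step sizes are deterministic and positive, $\sum a_t=\infty$ and $\sum a_t^2<\infty$. □

(**A4**) For each link there is a constant $p_{ik}>0$ such that $\sum_ta_t(\chi_t^{ik}-p_{ik})$ converges almost surely (a.s.). □

Under (**A3**), Kolmogorov's convergence theorem gives (**A4**) for links that work independently over time with probability $p_{ik}$. Define the mean incoming weights and the clock by
$$\beta_i=\sum_{k\in\mathcal N_i}p_{ik}b_{ik},\qquad s_t=\sum_{0\le u<t}a_u .$$
Throughout, $\beta$ is a positive number with $\beta_i\le\beta$ for all $i\in R$.

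An *envelope* is a function $D:[0,\infty)\to[1,\infty)$ such that $D(s)$ and $s-D(s)$ are both nondecreasing. In particular, $D$ is 1-Lipschitz.

(**A5**) Almost surely, $\tau_t^{ik}\to\infty$ on every link, and on the links of $G_R$
$$s_t-s_{\tau_t^{ik}}\le D(s_t)\quad\text{for all sufficiently large }t.\tag{2}$$
□

Put
$$J(\mu)=\int_0^\infty\frac{e^{-\mu D(s)}}{D(s)}\,ds,\qquad\mu>0 .$$
If $D(s)=c\ln s+O(1)$ as $s\to\infty$, then $J(\mu)=\infty$ exactly when $c\mu\le1$.

*Definition 1:* As in [1], *mean square* (resp., *strong*) *consensus* means that all $x_t^i$ converge in mean square (resp., a.s.) to one random variable. □

*Definition 2:* Fix the digraph, weights, step sizes and link process. The network *tolerates* $D$ if both kinds of consensus hold for all delays, noises and initial data satisfying (**A2**) and (**A5**). □

### C. The Wave Number

Suppose that $|R|\ge2$.

*Definition 3:* A *wave* consists of a period $P>0$, positions $\theta_i\in\mathbb R$ and lengths $0<l_i\le P/2$ for $i\in R$, and lags $\delta_{ik}\ge0$, not all zero, such that on each edge $(k,i)$ of $G_R$
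$$\delta_{ik}\equiv\theta_i-\theta_k\pmod P,\qquad \delta_{ik}+l_i\le l_k+1.\tag{3}$$
Its *height* is $\min_il_i$. It is *strict* if all lags are positive. The *wave number* $\kappa$ is the supremum of the heights of all waves. □

Geometrically, each root receives an arc covering at most half of a circle. This arc must lie inside each neighbor's arc prolonged by one unit. The construction resembles circular coloring [12].

Let $d$ be the greatest common divisor of the lengths of the directed cycles in $G_R$. Let $g$ be the least integer such that every edge of $G_R$ lies on a directed cycle of length at most $g$.

*Proposition 4:* There is a strict wave of height $d/2$, and $\max\{1,d/2\}\le\kappa\le g/2$.

*Proof:* The roots have labels $\theta_i\in\{0,\dots,d-1\}$ that increase by one modulo $d$ along each edge. Taking $P=d$, $l_i=d/2$ and $\delta_{ik}=1$ gives the strict wave. For a wave of height one, take $P=2$, $l_i=1$, nonconstant $\theta_i\in\{0,1\}$ and $\delta_{ik}=|\theta_i-\theta_k|$.

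In any wave, choose a cycle of length at most $g$ through an edge with positive lag. By (3), the lags on this cycle sum to a positive multiple of $P$, and the sum is at most $g$. Hence $l_i\le P/2\le g/2$. □

## III. The Noise-Free Model and Auxiliary Lemmas

Assume (**A1**), (**A3**) and (**A4**). Choose a deterministic $T_0\ge2$ such that $a_t\le1$ and $a_t\sum_kb_{ik}\le1/2$ for all $i$ and $t\ge T_0$.

For $T\ge T_0$, let $y$ coincide with $x$ up to time $T$ and follow (1) without noise afterwards. Put $z=x-y$ and
$$\Pi_i(t,t')=\prod_{u=t}^{t'-1}\Big(1-a_u\sum_kb_{ik}\chi_u^{ik}\Big).$$
For $T\le t\le t'$,
$$y_{t'}^i=\Pi_i(t,t')\,y_t^i+\sum_{u=t}^{t'-1}\sum_{k\in\mathcal N_i}\Pi_i(u+1,t')\,a_ub_{ik}\chi_u^{ik}\,y^k_{\tau_u^{ik}}.\tag{4}$$
This is a convex combination. In particular, $y$ is bounded by the square integrable variable $\max_{i,\,u\le T}|x_u^i|$.

*Lemma 5:* There are a constant $q\in(0,1)$ and an a.s. finite time $T_1\ge T_0$, neither depending on the delays, such that for $T_1\le t\le t'$
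$$\tfrac12e^{-\beta_i(s_{t'}-s_t)}\le\Pi_i(t,t')\le2e^{-\beta_i(s_{t'}-s_t)}.\tag{5}$$
If also $1\le s_{t'}-s_t\le2$, the coefficients in (4) belonging to any one link $(k,i)$ sum to at least $q$.

*Proof:* We have $|\ln(1-v)+v|\le v^2$ on $[0,1/2]$. By (**A3**) and (**A4**), $\ln\Pi_i(t,t')+\beta_i(s_{t'}-s_t)$ tends to zero as $t\to\infty$, uniformly in $t'\ge t$. This gives (5).

For large $t$ and $s_{t'}-s_t\ge1$, (**A4**) also gives $\sum_{u=t}^{t'-1}a_u\chi_u^{ik}\ge p_{ik}/2$. So we may take $q=\min_{(k,i)}e^{-2\beta_i}b_{ik}p_{ik}/4$. □

The next lemma holds for arbitrary delays. Part (i) follows the mean square reduction in [4]. The other parts combine the coalescing walk representation known from voter models [13] with the Euler tour of a tree [14].

*Lemma 6:* Let $Z_T=\sup_{i,t}|z_t^i|$. There is a constant $C$, independent of $T$, such that:

(i) Under (**A2**$'$), $\sup_{i,t}E|z_t^i|^2\le C\sum_{t\ge T}a_t^2$.

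(ii) Under (**A2**), $EZ_T^2\le C\sum_{t\ge T}a_t^2$.

(iii) Under (**A2**$'$), $EZ_T^2\le C\sum_{t\ge T}a_t^2\ln^4t$.

*Proof:* By monotone convergence it suffices to treat a finite horizon. Condition on $\mathcal G$. To the vertex $v=(i,t+1)$, $t\ge T$, attach
$$\xi_v=a_t\sum_kb_{ik}\chi_t^{ik}w_t^{ik}.$$
Using auxiliary randomness, let the vertices choose parents independently. The vertex $v$ chooses $(k,\tau_t^{ik})$ with probability $a_tb_{ik}\chi_t^{ik}$, and $(i,t)$ with the remaining probability. Discard parents whose time is at most $T$. The result is a random forest.

Let $S_v$ be the sum of $\xi$ over $v$ and its ancestors. By induction on time, $z_v$ is the average of $S_v$ over forests. Thus $z_v$ is a linear combination of the $\xi$'s with $\mathcal G$-measurable coefficients in $[0,1]$. Orthogonality in time gives (i).

Now fix a forest and traverse it depth first. The set consisting of $v$ and its ancestors equals the set of vertices entered no later than $v$, minus the set of those exited before $v$ is entered. Hence $S_v$ is a partial sum of the $\xi$'s in order of entry, minus a partial sum in order of exit. Neither order depends on $v$.

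Split both sums according to the agent. Then $\max_v|S_v|$ is at most a sum of $2n$ maxima of partial sums, each involving noises from distinct times. Under (**A2**), Doob's inequality bounds the conditional second moment of each maximum by four times the sum of the conditional variances. Therefore
$$E\big[\max_vS_v^2\,\big|\,\mathcal G\big]\le16n\sum_vE[\xi_v^2|\mathcal G].$$
Averaging over forests, with Jensen's inequality, proves (ii).

For (iii), use the Rademacher–Menshov inequality [15]: for $N$ orthogonal variables, the maximal partial sum has second moment at most $(2+\log_2N)^2$ times the sum of their second moments. Let $A_j$ be the sum of $a_t^2$ over $t\geq T$ in $[2^j,2^{j+1})$. The preceding argument shows that the noise from this block contributes at most $CjA_j^{1/2}$ to the $L^2$ norm of $Z_T$. Finally, $\sum_jjA_j^{1/2}\le C(\sum_jj^4A_j)^{1/2}$ by the Cauchy–Schwarz inequality. □

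For the rest of this section, assume (**A5**) and $|R|\ge2$, and fix a sample path. Choose $T_2\ge\max\{T,T_1\}$ such that (2) holds for $t\ge T_2$. Define the nonincreasing function
$$V(\sigma)=\sup_{i\in R,\ s_t\ge\sigma}y_t^i-\inf_{i\in R,\ s_t\ge\sigma}y_t^i .$$
A *$(K,\Delta)$-stretch* is an interval $[\sigma,\sigma+K\Delta]$, with $\sigma\ge s_{T_2}$, on which $D+2\le\Delta$.

Given a stretch with $V(\sigma)>0$, rescale $y$ affinely so that the supremum and infimum defining $V(\sigma)$ are $1$ and $0$. A *point* is a pair $(i,t)$ with $i\in R$ and $s_t\ge\sigma$. It is *interior* if $\sigma+\Delta\le s_t\le\sigma+K\Delta$. Given $\eta\in(0,1)$, call a point *$r$-low* if $y_t^i\le\eta q^{-r}$, and *$r$-high* if $1-y_t^i\le\eta q^{-r}$.

*Lemma 7:* The following statements hold, and remain true when "high" and "low" are interchanged.

(i) If $(i,t)$ is interior and $r$-high and $k\in\mathcal N_i$, there is an $(r+1)$-high point $(k,t')$ with $s_t-\Delta\le s_{t'}\le s_t$.

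(ii) If $(i,t)$ is $r$-low, $(i,t')$ is $r$-high, both are interior and $\eta q^{-r}\le1/2$, then $e^{-\beta|s_t-s_{t'}|}\le4\eta q^{-r}$.

(iii) If $V(\sigma+K\Delta)>1-\eta$, every closed subinterval of the stretch of length $\Delta$ contains the clock time of a $0$-high point.

(iv) Let $(i,t_i)$, $i\in R$, be interior points that are not $0$-high. Suppose that $(i,t)$ is an earliest interior $0$-high point subject to $t\ge t_i$, the minimum being taken over all roots. Then there is a $0$-high point $(k,t')$ with $k\in\mathcal N_i$, $t'<t_k$ and $s_t-\Delta\le s_{t'}\le s_t$.

*Proof:* (i) Choose $u$ with $1\le s_t-s_u\le2$, and apply (4) to $1-y$ between $u$ and $t$. All states involved have clock times in $[s_t-\Delta,s_t]$, so all terms are nonnegative. The link $(k,i)$ has total coefficient at least $q$. Hence one of the states read on it satisfies $1-y^k_{t'}\le(1-y_t^i)/q$.

(ii) By symmetry let $t\le t'$. Then (4) and (5) give
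$$1-y_{t'}^i\ge\Pi_i(t,t')(1-y_t^i)\ge\tfrac14e^{-\beta(s_{t'}-s_t)}.$$

(iii) Suppose that $[\sigma'-\Delta,\sigma']$ contains no such clock time. By hypothesis there is a later $0$-high point. Let $(i,t+1)$ be an earliest one with $s_{t+1}>\sigma'$. Since $s-D(s)$ is nondecreasing, each state used in its update has clock time at least $\sigma'-1-D(\sigma'-1)\ge\sigma'-\Delta$. None of these states is $0$-high, so their convex combination is not $0$-high. This is a contradiction.

(iv) We have $t>t_i$, and $(i,t-1)$ is not $0$-high. Hence some state $(k,t')$ read at step $t-1$ is $0$-high. It satisfies $t'<t$ and $s_{t'}\ge s_t-\Delta$. Minimality of $t$ forces $t'<t_k$. □

*Lemma 8:* Suppose that either $H=g/2$ or $H>\kappa$. There are $K$ and $\eta_0\in(0,1]$, possibly depending on the sample path, such that every $(K,\Delta)$-stretch with $\Delta\ge K$ satisfies
$$V(\sigma+K\Delta)\le\big(1-\eta_0e^{-\beta H\Delta}\big)V(\sigma).\tag{6}$$

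*Proof:* The case $H>\kappa$ is proved in the Appendix. Here let $H=g/2$, $K=ng+3$, $\eta_0=q^{ng}/8$ and $\eta=\eta_0e^{-\beta g\Delta/2}$. By Lemma 7(ii), interior $ng$-high and $ng$-low points of one agent are more than $g\Delta/2$ apart on the clock.

Suppose that (6) fails, and put $\sigma_1=\sigma+(ng+1)\Delta$. We construct interior $ng$-low points $(i,t_i)$, $i\in R$, such that $s_{t_i}\le\sigma_1+\Delta$ and
$$s_{t_k}-s_{t_i}\le(g-1)\Delta\quad\text{on every edge }(k,i)\text{ of }G_R.\tag{7}$$

Start with a $0$-low point with clock time in $[\sigma_1,\sigma_1+\Delta]$, which exists by Lemma 7(iii). At each step, consider the edges $(k,i)$ of $G_R$ with $t_k$ assigned and $t_i$ unassigned, and select one with the largest $s_{t_k}$. There is a path from $i$ to $k$ of length at most $g-1$. Applying Lemma 7(i) backward along this path gives a low point $(i,t_i)$ with $s_{t_i}\in[s_{t_k}-(g-1)\Delta,s_{t_k}]$. In total Lemma 7(i) is used at most $(n-1)(g-1)$ times, so all these points are interior and $ng$-low.

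The selected maximal values are nonincreasing from step to step. Let $M$ be the value selected when $t_i$ is assigned, so that $s_{t_i}\ge M-(g-1)\Delta$. A neighbor $k$ of $i$ assigned earlier has $s_{t_k}\le M$ by maximality. A neighbor assigned later has $s_{t_k}\le M$ by monotonicity. The starting agent has the latest point of all. This proves (7).

Lemma 7(iii) also gives a $0$-high point with clock time in $[\sigma_1+\Delta,\sigma_1+2\Delta]$. Hence Lemma 7(iv) applies and provides $(i,t)$ and $(k,t')$. Separation gives $s_t>s_{t_i}+g\Delta/2$. Since $g\ge2$, the point $(k,t')$ is interior, and separation also gives $s_{t_k}>s_{t'}+g\Delta/2$. Together with $s_{t'}\ge s_t-\Delta$, these inequalities contradict (7). □

## IV. Mean Square and Almost Sure Convergence

*Theorem 9:* Assume (**A1**) and (**A3**)–(**A5**), and one of the following conditions:

(a) $|R|\ge2$ and $J(\beta H)=\infty$ for some $H>\kappa$;

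(b) $|R|\ge2$ and $J(\beta g/2)=\infty$;

(c) $|R|=1$.

Under (**A2**), algorithm (1) achieves mean square and strong consensus. Under (**A2**$'$) it achieves mean square consensus, and also strong consensus if $\sum_{t\ge2} a_t^2\ln^4t<\infty$.

*Proof:* Fix $T\ge T_0$. We first show that all components of $y$ have a common limit a.s.

In cases (a) and (b), apply Lemma 8, taking $H=g/2$ in case (b). For $j\ge1$, put
$$I_j=\{s\ge s_{T_2}:j-1<D(s)\le j\},\qquad\Delta_j=j+K+2.$$
Divergence of $J(\beta H)$ implies $\sum_j|I_j|e^{-\beta Hj}/j=\infty$. The closure of the interval $I_j$ contains at least $|I_j|/(K\Delta_j)-1$ nonoverlapping $(K,\Delta_j)$-stretches. Since $\sum_je^{-\beta H\Delta_j}<\infty$, the sum of $\eta_0e^{-\beta H\Delta}$ over all these stretches is infinite. By (6), $V(\sigma)\to0$, so the roots have a common limit $y^*$. In case (c) this is immediate, because the root has no neighbors.

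Let $U_i=\limsup_ty_t^i$ and $U=\max_{i\in\mathcal N}U_i$. Since all $\tau_t^{ik}\to\infty$, (4) and Lemma 5 give $U_i\le(1-q)U+qU_k$ for $k\in\mathcal N_i$. Thus $U_i=U$ implies $U_k=U$. Following a path backward to a root gives $U=y^*$. The same argument for $-y$ shows that every $y_t^i$ tends to $y^*$. By dominated convergence this also holds in mean square.

Now $x=y+z$, so Lemma 6(i) gives
$$\limsup_{t,t'\to\infty}E|x_t^i-x_{t'}^j|^2\le4C\sum_{u\ge T}a_u^2$$
for all $i,j$. Letting $T\to\infty$ proves mean square consensus. Similarly,
$$\limsup_{t,t'\to\infty}|x_t^i-x_{t'}^j|\le2Z_T\quad\text{a.s.}$$
The left side does not depend on $T$. Under either set of hypotheses for strong consensus, $EZ_T^2\to0$ by Lemma 6. Hence the left side vanishes a.s. □

*Remark:* Taking $b_{ik}=1$, $\tau_t^{ik}=t$ and $D\equiv1$ recovers [1, Theorem 11]. Indeed, the link and noise pairs there are independent over time, with noise centered given the links, which gives (**A2**) and (**A4**). The statement under (**A2**$'$) contains [1, Theorem 7]. Case (c) is in the spirit of [7].

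## V. Optimality of the Delay Bound

*Theorem 10:* Assume (**A1**), (**A3**), (**A4**) and $|R|\ge2$. Let a wave of height $H$ be given.

(i) Suppose that the wave is strict. For arbitrary weights, put $\lambda=\min_{i\in R}\beta_i$. Then no envelope with $J(\lambda H)<\infty$ is tolerated.

(ii) For any wave and any $0<\lambda<\beta$, there are weights with $\beta_i=\beta$ for all $i\in R$ such that no envelope with $J(\lambda H)<\infty$ is tolerated.

More precisely, in both cases there are deterministic delays satisfying (**A5**) with the following property. For every noise, at least one of the initial conditions $(x_{-1},x_0)=(0,0)$ and $(-1_n,1_n)$ gives states that do not converge in probability. Here $1_n$ is the vector of ones.

*Proof:* We extend the exchange mechanism of [10, Ch. 7] to waves. The difference of the two solutions is the noise-free solution $y$ with $y_{-1}=-1_n$ and $y_0=1_n$. It suffices to make $y$ oscillate.

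Step 1—(Weights). We need constants $A_i\ge5$, $i\in R$, such that
$$5+\sum_{k\in\mathcal N_i:\ \delta_{ik}=0}\frac{4b_{ik}A_k}{\beta_i-\lambda}\le A_i.\tag{8}$$
In case (i) the sum is empty, and we take $A_i=5$.

In case (ii), choose an edge $(k_*,i_*)$ with positive lag and a spanning tree of $G_R$ rooted at $i_*$. This edge and the tree edges give each root one distinguished incoming edge. Give all other edges a small weight $\rho>0$, and choose the distinguished weights so that $\beta_i=\beta$. These weights are positive for small $\rho$, and they are at most $\beta/p$, where $p=\min p_{ik}$. Set
$$\Lambda=1+\frac{4\beta}{p(\beta-\lambda)},\qquad A_i=6\Lambda^{\operatorname{depth}(i)}.$$
The distinguished edge contributes at most $A_i-6$ to the sum in (8). For small $\rho$, the other edges contribute at most one. So (8) holds.

Step 2—(Delays). Since $J(\lambda H)<\infty$, we have $D(s)\to\infty$. For a large $\sigma_0$, let $\psi$ solve
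$$\psi'=D(\psi)-1,\qquad\psi(0)=\sigma_0 .$$
Then $\psi$ is convex and $\psi'\ge D(\sigma_0)-1\ge1$. The Lipschitz property of $D$ gives $\psi'(u+r)\le e^r\psi'(u)$ for $r\geq0$. Let $t(u)=\max\{t:s_t\le\psi(u)\}$. Take $\sigma_0$ so large that the event $\{T_1\le t(0)\}$ has probability at least $1/2$. Then $\psi(u)-1<s_{t(u)}\le\psi(u)$.

Put $h=P/2$ and take $\theta_i\in[0,P)$. *Phase* $m\ge0$ of agent $i$ has sign $(-1)^m$ and endpoints $u=\theta_i+mh$ and $v=u+l_i$. It governs the steps $t(u)\le t<t(v)$. These ranges are disjoint for different $m$, because $l_i\le h$.

If $u<P+h+1$, let all incoming links during the phase read time $0$ when $m$ is even, and time $-1$ when $m$ is odd. There are finitely many such initial phases.

Otherwise, let $k\in\mathcal N_i$. By (3), $\delta_{ik}\le h+1$, and $k$ has a phase of the same sign with endpoints $u'=u-\delta_{ik}$ and $v'=u'+l_k\ge v-1$. During the phase of $i$, set
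$$\tau_t^{ik}=\min\{t,t(v')\}.$$
In all remaining cases set $\tau_t^{ik}=t$.

Clearly $\tau_t^{ik}\to\infty$. If the delay in a noninitial phase is positive, then $s_t=\psi(\varphi)$ for some $\varphi\in(v',v'+1]$. Hence
$$s_t-s_{\tau_t^{ik}}\le\psi(\varphi)-\psi(v')+1\le\psi'(\varphi)+1=D(s_t).$$
Thus (**A5**) holds. Also, $y_t=1_n$ for $0\le t\le t(0)$, so $|y_t^i|\le1$ at all times.

Step 3—(Error estimate). Work on the event $\{T_1\le t(0)\}$. For phase $m$ of agent $i$, with endpoints $u,v$, put
$$\varepsilon_t=1-(-1)^my_t^i,\qquad F_t=e^{-\lambda(s_t-\psi(u))}.$$
Call $A_iF_{t(v)}$ the *loss* of the phase. Let $B_t$ be the total loss of all phases, of all agents, with $t(v)\le t$. We prove by induction on $t$, simultaneously for all phases, that
$$\varepsilon_t\le B_{t-1}+A_iF_t,\qquad t(u)\le t\le t(v).\tag{9}$$

Apply (4) to $\varepsilon$, starting at $t(u)$. By (5), the first term is at most $4F_t$. In an initial phase all states read have error zero, so (9) follows.

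In any other phase, consider the state read from $k$ at a step $r<t$. If $r<t(v')$, apply the induction hypothesis at time $r$. If $r\ge t(v')$, apply it at time $t(v')$, and note that the loss of the neighbor's phase is included in $B_{t(v')}$. In both cases the error of the state read is at most
$$B_{t-1}+A_kF_r\,\omega_k,\qquad\omega_k=e^{-\lambda(\psi(u)-\psi(u-\delta_{ik}))}.$$
Since $\Pi_i(r+1,t)\le2\Pi_i(r,t)\le4e^{-\beta_i(s_t-s_r)}$, we have
$$\sum_{r=t(u)}^{t-1}\Pi_i(r+1,t)a_rF_r\le4F_t\sum_{r=t(u)}^{t-1}a_re^{-(\beta_i-\lambda)(s_t-s_r)}\le4MF_t,$$
where $M=\min\{\psi(v)-\psi(u)+1,\ 1/(\beta_i-\lambda)\}$ and $1/0=\infty$. Therefore
$$\varepsilon_t\le B_{t-1}+\Big(4+4M\sum_kb_{ik}A_k\omega_k\Big)F_t.\tag{10}$$
For a positive lag $\delta=\delta_{ik}$, write $X=\psi'(u-\delta)\ge D(\sigma_0)-1$. Then
$$M\omega_k\le(1+he^{h+\delta}X)\,e^{-\lambda\delta X}.$$
This tends to zero as $\sigma_0\to\infty$, uniformly over the phases. For large $\sigma_0$, the positive lags therefore contribute at most one to the bracket in (10). Now (8) gives (9).

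Step 4—(Total loss). We have $s_{t(v)}-\psi(u)\ge HD(\psi(u))-H-1$. Comparing the sum over phases with an integral, and substituting $s=\psi(u)$, gives
$$B_\infty\le C\Big(e^{-\lambda HD(\sigma_0)}+\int_{\sigma_0}^\infty\frac{e^{-\lambda HD(s)}}{D(s)-1}\,ds\Big),$$
with $C$ independent of $\sigma_0$. For large $\sigma_0$ this is at most $1/2$. By (9), with probability at least $1/2$ every phase ends with $(-1)^my^i_{t(v)}\ge1/2$. The end times are deterministic, so $y_t^i$ does not converge in probability. □

*Corollary 11 (Critical constant):* Assume (**A1**), (**A3**), (**A4**) and $|R|\ge2$. Let $\beta>0$, and let $D(s)=c\ln s+O(1)$ be an envelope.

(i) If $c<1/(\beta\kappa)$, then $D$ is tolerated for all weights with $\max_{i\in R}\beta_i\le\beta$.

(ii) If $c>1/(\beta\kappa)$, then $D$ is not tolerated for some weights with $\beta_i=\beta$ on $R$.

*Proof:* For (i), choose $H>\kappa$ with $c\beta H\le1$ and use Theorem 9(a). For (ii), choose a wave of height $H$ and $\lambda<\beta$ with $c\lambda H>1$, and use Theorem 10(ii). □

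*Corollary 12 (Exact test):* Assume (**A1**), (**A3**), (**A4**), $|R|\ge2$ and $d=g$. For any weights with $\beta_i=\beta$ on $R$, an envelope $D$ is tolerated if and only if
$$\int_0^\infty\frac{e^{-\beta gD(s)/2}}{D(s)}\,ds=\infty .$$

*Proof:* Combine Theorem 9(b), Proposition 4 and Theorem 10(i). □

## VI. Examples

Every connected undirected graph with $n\ge2$ has $g=2$, and hence $\kappa=1$. If it is bipartite, then $d=2$ and Corollary 12 applies. The directed cycle has $d=g=n$ and $\kappa=n/2$, the largest possible value on $n$ nodes.

The wave number can be smaller than $g/2$. For $n\ge4$, add the edge $(0,2)$ to the cycle $0\to1\to\dots\to n-1\to0$. Then $g=n$ and $d=1$. There is a strict wave with $P=n-1$ and $l_i=P/2$: use lag $1/2$ on $(0,1)$ and $(1,2)$, and lag one elsewhere.

Conversely, consider any wave of height $H$ on this digraph. If the shorter cycle has a positive lag, then $P\le n-1$. Otherwise the two remaining lags sum to at least $P$ and, by (3), to at most $P/2-H+2$, which forces $H\le1$. Thus $\kappa=(n-1)/2$.

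The critical constant can also be expressed in iterations. For $a_t=(t+1)^{-\gamma}$ with $1/2<\gamma<1$, we have $\ln s_t=(1-\gamma)\ln t+O(1)$. A delay of $ct^\gamma\ln t$ iterations has clock length $c\ln t+o(1)$. So the critical delay, in the sense of Corollary 11, is
$$t-\tau_t\sim\frac{1-\gamma}{\beta\kappa}\,t^\gamma\ln t .$$
For $a_t=1/(t+1)$, we have $s_t=\ln t+O(1)$. The restriction $\tau_t\ge t/(\ln t)^c$ then has critical exponent $c=1/(\beta\kappa)$.

## VII. Conclusion

Under (**A1**)–(**A4**), stochastic approximation consensus survives exogenous delays that grow logarithmically on the step size clock. For every digraph with at least two roots, the critical constant over all weights with mean incoming weight at most $\beta$ is $1/(\beta\kappa)$. For general digraphs, we have not determined the behavior at the critical constant, or the constant for each individual choice of weights.

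## Appendix
## Proof of Lemma 8 for $H>\kappa$

Take $\eta_0=1$, and suppose that no $K$ works. For each integer $K$ there is then a $(K,\Delta_K)$-stretch, starting at some $\sigma_K$ and with $\Delta_K\ge K$, that violates (6). Define high and low points on it using $\eta=e^{-\beta H\Delta_K}$. Note that $H>1$ by Proposition 4.

Step 1—(Limit sets). Rescale the clock to $v=(s-\sigma_K)/\Delta_K\in[0,K]$. Every sequence of closed subsets of $\mathbb R$ has a subsequence converging in the Painlevé–Kuratowski sense, possibly to the empty set [16, Theorem 4.18]. This means that each point of the limit set is a limit of points chosen from the sets, and that all cluster points of such choices belong to the limit set.

By a diagonal argument, we may assume that for all $i\in R$ and $r\ge0$ the rescaled $r$-high and $r$-low times of agent $i$ converge to sets $S_{i,r}^+$ and $S_{i,r}^-$. Let $S_i^\pm$ be the closure of the increasing union $\bigcup_rS_{i,r}^\pm$. These sets have four properties.

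(P1) Every interval $[u,u+n]$ with $u\ge0$ meets both $S_i^+$ and $S_i^-$.

(P2) If $v\in S_i^\pm$, $v\ge2$ and $k\in\mathcal N_i$, then $[v-1,v]$ meets $S_k^\pm$.

(P3) Points of $S_i^+$ and $S_i^-$ in $[2,\infty)$ are at least $H$ apart.

(P4) Let $u_i\in\bigcup_rS_{i,r}^-$ with $u_i\ge2$, for $i\in R$. There are an edge $(k,i)$ and points $v\in S_i^+$ and $v'\in S_k^+\cap[v-1,v]$ such that $v\ge u_i$ and $v'\le u_k$.

For (P1), apply Lemma 7(iii) on the last unit of the interval, and then apply Lemma 7(i) at most $n-1$ times to reach agent $i$. Property (P2) is the limit of Lemma 7(i). For fixed $r$ and large $K$, Lemma 7(ii) gives a rescaled distance of at least $H-\ln(4q^{-r})/(\beta\Delta_K)$, which proves (P3).

For (P4), approximate the $u_i$ by $r$-low points with one fixed $r$. For large $K$ these points are interior and not $0$-high. Apply Lemma 7(iv). By Lemma 7(iii), the earliest high point in question exists and has rescaled time at most $\max_iu_i+2$. Pass to a subsequence along which the edge is constant and both times converge.

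Step 2—(Matching of runs). Divide $(S_i^+\cup S_i^-)\cap[2,\infty)$ into maximal runs of points of one sign. Number the runs consecutively, giving even numbers to those of sign $+$. By (P1) and (P3) there are infinitely many runs, and each is compact. If $f_i^m$ and $e_i^m$ are the first and last points of run $m$, then
$$f_i^m\le e_i^m\le f_i^{m+1}-H,\qquad f_i^{m+1}\le f_i^m+n.\tag{11}$$

Fix an edge $(k,i)$ of $G_R$, and let $v\ge3$ lie in run $m(v)$ of agent $i$. By (P2) and $H>1$, the interval $[v-1,v]$ meets exactly one run of agent $k$. Its number $\mu(v)$ has the same parity as $m(v)$. The function $\mu$ is nondecreasing, because distinct runs are more than one unit apart. By parity, $\mu$ increases whenever $m$ does. Hence $\mu(v)-m(v)$ is nondecreasing, and in particular bounded below.

It is also bounded above. Indeed, starting from a large $v$, apply (P2) backward around a directed cycle through $(k,i)$. We return to agent $i$ no later than $v$, so the changes of run number around the cycle sum to at most zero. Each change is bounded below, so the first is bounded above.

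Consequently there is an even integer $\nu_{ik}$ such that
$$\mu(v)=m(v)-\nu_{ik}\quad\text{for all large }v.\tag{12}$$
For large $m$, this gives
$$f_k^{m-\nu_{ik}}\le f_i^m,\qquad e_i^m\le e_k^{m-\nu_{ik}}+1.\tag{13}$$

Step 3—(Averaging). Fix a root $o$. By (11) and (13), $f_k^m-f_i^m$ is bounded above on each edge. Strong connectivity then shows that all sequences $f_i^m-f_o^m$ and $e_i^m-f_o^m$ are bounded.

Choose $M\to\infty$ along a subsequence such that their averages over $m\le M$ converge, to $\theta_i$ and $e_i$ respectively, and such that $f_o^M/M\to h$. For each fixed integer $\nu$, the average of $f_o^m-f_o^{m-\nu}$ tends to $\nu h$. Averaging (11) and (13) gives
$$\theta_i\le e_i\le\theta_i+h-H,\qquad\theta_k-\nu_{ik}h\le\theta_i,\qquad e_i\le e_k-\nu_{ik}h+1.$$
Set
$$P=2h,\qquad l_i=e_i-\theta_i+H,\qquad\delta_{ik}=\theta_i-\theta_k+\nu_{ik}h.$$
Then $H\le l_i\le P/2$ and $\delta_{ik}\ge0$. Since $\nu_{ik}$ is even, both relations in (3) hold. If some lag were positive, we would have a wave of height at least $H>\kappa$. Therefore all lags vanish.

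Step 4—(Contradiction). We have $\theta_o=0$ and $\theta_k-\theta_i=\nu_{ik}h$ on every edge. So the numbers $\zeta_i=\theta_i/h$ are even integers, and $\nu_{ik}=\zeta_k-\zeta_i$.

Take a large odd $m$. For each root $i$, choose $u_i\in\bigcup_rS_{i,r}^-$ in run $m-\zeta_i$. This is possible because the union is dense in $S_i^-$ and the runs are separated. Let $(k,i)$, $v$ and $v'$ be given by (P4).

Since $v\ge u_i$ has sign $+$, we have $m(v)>m-\zeta_i$. By (12), $\mu(v)>m-\zeta_k$. But $v'$ belongs to run $\mu(v)$ of agent $k$ and $v'\le u_k$, so $\mu(v)\le m-\zeta_k$. This contradiction completes the proof. □

## References

[1] M. Huang and J. H. Manton, "Stochastic consensus seeking with noisy and directed inter-agent communication: Fixed and randomly varying topologies," *IEEE Trans. Autom. Control*, vol. 55, no. 1, 2010.

[2] M. Huang, S. Dey, G. N. Nair, and J. H. Manton, "Stochastic consensus over noisy networks with Markovian and arbitrary switches," *Automatica*, vol. 46, pp. 1571–1583, 2010.

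[3] T. Li and J. Wang, "Distributed averaging with random network graphs and noises," arXiv:1702.03478, 2017.

[4] M. Huang, "Stochastic approximation for consensus: A new approach via ergodic backward products," *IEEE Trans. Autom. Control*, vol. 57, no. 12, 2012.

[5] X. Zong, T. Li, and J.-F. Zhang, "Consensus conditions of continuous-time multi-agent systems with time-delays and measurement noises," arXiv:1602.00069, 2016.

[6] A. Redder, A. Ramaswamy, and H. Karl, "Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays," arXiv:2305.07091, 2023.

[7] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, vol. 16, pp. 185–202, 1994.

[8] V. D. Blondel, J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis, "Convergence in multiagent coordination, consensus, and flocking," in *Proc. 44th IEEE CDC-ECC*, 2005, pp. 2996–3001.

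[9] A. V. Proskurnikov and G. C. Calafiore, "Delay robustness of consensus algorithms: Continuous-time theory," *IEEE Trans. Autom. Control*, vol. 68, no. 9, pp. 5301–5316, 2023.

[10] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

[11] A. Olshevsky, I. Ch. Paschalidis, and A. Spiridonoff, "Fully asynchronous push-sum with growing intercommunication intervals," arXiv:1802.08634, 2018.

[12] X. Zhu, "Circular chromatic number: A survey," *Discrete Math.*, vol. 229, pp. 371–410, 2001.

[13] R. A. Holley and T. M. Liggett, "Ergodic theorems for weakly interacting infinite systems and the voter model," *Ann. Probab.*, vol. 3, pp. 643–663, 1975.

[14] R. E. Tarjan and U. Vishkin, "An efficient parallel biconnectivity algorithm," *SIAM J. Comput.*, vol. 14, pp. 862–874, 1985.

[15] W. F. Stout, *Almost Sure Convergence*. Academic Press, 1974.

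[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.
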